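# Social Power under Cognitive Biases: A Quadratic Threshold between Averaging and Dictatorship

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strongly connected society whose cognitive biases are continuous and receptive-resistant always reaches a consensus. We ask whether the *value* of that consensus is still governed by social power, as it is in the DeGroot model. We consider agents who share such a bias $\beta$ and have self-influence at least a fixed $\tau>0$. If $\beta(x)=cx+O(x^2)$ with $c>0$, then on every strongly connected graph the consensus differs from the DeGroot value by at most a constant times the variance of the initial opinions. The constant does not depend on the graph. For every other such bias that is non-decreasing near zero, there are graphs on which an agent of arbitrarily small social power pulls the society from one extreme almost to the other. If that bias is odd, the agent dictates the consensus, up to any prescribed error, from every initial state. Confirmation bias lies exactly on this threshold. For symmetric signals, we also extend the Golub–Jackson criterion for the wisdom of crowds to odd biases with a Lipschitz derivative in $(0,1]$. Its sufficiency extends to the non-monotone confirmation bias when self-influence is strong enough.

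**Keywords:** Cognitive bias, Social Power, Wisdom of Crowds, Social Networks

## 1 Introduction

When the users of a social network come to agree, it matters what they agree on. A consensus may summarize what the whole population knew, or it may repeat the view of one well-placed individual.

The DeGroot model [5] tells these outcomes apart. Its consensus is a weighted average of the initial opinions, and the weight of an agent, their *social power*, depends only on the influence graph. Golub and Jackson [6] showed that a large society learns the truth from independent noisy opinions exactly when the largest social power tends to zero.

Alvim, Gaspar da Silva, Knight and Valencia [1] extended this model by passing each disagreement through a *bias function*. They proved that continuous biases in the receptive-resistant region $\mathbf R$ lead every strongly connected society to consensus. Their compactness argument does not locate the limit. In particular, it does not distinguish their two examples of continuous biases in $\mathbf R$: confirmation bias, and a bias that is very flat at zero.

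In this paper we ask: *for which biases in $\mathbf R$ does social power still control the consensus, whatever the graph?* The difficulty is that a bias distorts every interaction, and the number of interactions needed to approach consensus is unbounded over graphs.

The answer depends on how agents react to *small* disagreements. Call a bias *regular* if it equals $cx+O(x^2)$ for some $c>0$. For strongly connected societies with a common continuous bias in $\mathbf R$ and self-influence bounded below, we prove the following.

- Under a regular bias, the consensus is the DeGroot value up to a constant times the variance of the initial opinions, uniformly over all graphs.
- Under any other bias that is non-decreasing near zero, an agent of negligible social power can overrule everyone else on a suitable graph. The two examples of [1] fall on opposite sides of this dichotomy.
- For odd biases with a Lipschitz derivative in $(0,1]$ and symmetric signals, the wise societies are exactly those that are wise in the DeGroot model. Vanishing social power also suffices under confirmation bias, provided that the signals are not too spread out or self-influence is strong enough.

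The positive results need no assumption of symmetry, expansion or bounded degree on the graph. Complete proofs are in the Appendix.

## 2 The Consensus Value under Cognitive Biases

### 2.1 Influence Graph and Social Power

An *influence graph* $G$ consists of a finite set $A$ of agents and a row-stochastic matrix $W=(w_{ij})$. The entry $w_{ij}$ is the proportional influence of $j$ over $i$, written $\overline{I_{j,i}}$ in [1]. If $w_{ij}>0$, we say that $i$ *listens to* $j$. For $\tau\in(0,1)$, let $\mathcal G_\tau$ be the class of strongly connected influence graphs, of any size, with $w_{ii}\ge\tau$ for all $i$.

**Definition 1 (Social Power).** The *social power* of a strongly connected graph is the unique probability vector $\pi$ with $\pi W=\pi$. For a state of opinion $B\in[0,1]^A$ we write

$$\pi\cdot B=\sum_i\pi_iB_i,\qquad \operatorname{Var}_\pi(B)=\sum_i\pi_i(B_i-\pi\cdot B)^2 .$$

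On a graph in $\mathcal G_\tau$, the DeGroot model started at $B$ converges to the consensus $\pi\cdot B$.

### 2.2 Bias Update

Throughout, a *bias* is a continuous function $\beta$ on $[-1,1]$ in the region $\mathbf R$. That is, $\beta(0)=0$ and $0<\beta(x)/x<1$ for $x\neq0$. All agents use the same bias, and opinions evolve by

$$\mu(B)_i=B_i+\sum_j w_{ij}\,\beta(B_j-B_i).\tag{1}$$

We use two results of [1]. First, $\min(B)\le\mu(B)_i\le\max(B)$ for all $i$. Second, on a strongly connected graph all coordinates of $\mu^t(B)$ converge to a common limit.

**Definition 2 (Consensus Value).** This limit is the *consensus value* $V_G(B)$.

The reflection $B\mapsto 1-B$ turns the update for $\beta$ into the update for the *mirror bias* $\beta^*(x)=-\beta(-x)$. An odd bias is its own mirror.

**Remark 1.** If $\beta$ is odd and $\pi_iw_{ij}=\pi_jw_{ji}$ for all $i,j$, then Eq. 1 conserves $\pi\cdot B$, so $V_G(B)=\pi\cdot B$. This cancellation is well known (cf. [2,10]). It is not available on general directed graphs.

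### 2.3 Regular Biases

**Definition 3 (Regular Bias).** A bias is *regular* if there are $c,K>0$ such that $|\beta(x)-cx|\le Kx^2$ for all $x\in[-1,1]$.

**Example 1.** Fix $\delta>0$. The confirmation bias of [1],

$$\mathtt{conf}(x)=x\Big(1-\frac{|x|}{1+\delta}\Big),$$

is regular. It is the case $a=1$ of the family $x\big(1-|x|^a/(1+\delta)\big)$, $a>0$, whose members are regular exactly when $a\ge1$. Those with $a<1$ are nevertheless odd, continuously differentiable and of slope $1$ at zero. The bias $\operatorname{sgn}(x)e^{-1/|x|}$, used in [1] to illustrate slow convergence, is not regular.

## 3 Bias Regularity and Social Power

### 3.1 Averaging under Regular Biases

Our first result bounds the total distortion that a regular bias can cause.

**Theorem 1 (Consensus Value I).** *Let $\beta$ be regular and $\tau\in(0,1)$. There is a constant $C=C(\beta,\tau)$ such that, for every $G\in\mathcal G_\tau$ and every $B$,*

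$$|V_G(B)-\pi\cdot B|\le C\operatorname{Var}_\pi(B).\tag{2}$$

In particular, if all agents outside a set $S$ start at the same opinion, the consensus is within $(1+C)\sum_{i\in S}\pi_i$ of that opinion. No arrangement of the network gives a minority more than a constant multiple of its power.

The proof shows that $\sum_i\pi_ie^{MB_i}$ never increases, for a large $M$ independent of the graph. For confirmation bias there is an explicit version, which places the consensus between two power means.

**Proposition 1 (Confirmation Bias).** *Let $\beta=\mathtt{conf}$, $G\in\mathcal G_\tau$ and $p=(2-\tau)/\tau$. Then*

$$\Big(\sum_i\pi_i(\delta+B_i)^{-p}\Big)^{-1/p}-\delta\ \le\ V_G(B)\ \le\ 1+\delta-\Big(\sum_i\pi_i(1+\delta-B_i)^{-p}\Big)^{-1/p}.$$

For instance, take $\tau=1/2$ and $\delta=10^{-4}$, and let half of the social power start at $0.4$ and half at $0.6$. The consensus then lies in $[0.46,0.54]$ on every graph in $\mathcal G_\tau$.

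*No Self-Influence.* The assumption $\tau>0$ cannot be dropped from Th. 1. Let two agents listen only to each other, with the regular bias equal to $x-x^3/2$ for $x\ge0$ and to $x+x^2/2$ for $x\le0$. When their gap is $d<1$, the maximum opinion falls by $d^3/2$ and the minimum rises by $d^2/2$. From an initial gap $d_0<1$, the maximum therefore falls by at most $d_0^2$ in total. Hence $V_G(B)-\pi\cdot B\ge d_0/2-d_0^2$, whereas the variance is $d_0^2/4$.

### 3.2 Dictatorship under Irregular Biases

One might expect a slightly irregular bias to satisfy a slightly weaker form of Eq. 2. In fact, the error can be almost the whole opinion interval.

**Theorem 2 (Consensus Value II).** *Let $\beta$ be a bias that is non-decreasing near $0$ and not regular. For all $\tau,\varepsilon\in(0,1)$ there is a graph $G\in\mathcal G_\tau$ with $\max_i\pi_i\le\varepsilon$, and an agent $0$ of $G$, such that*

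$$V_G(B)\ge B_0-\varepsilon\ \text{ for all }B,\qquad\text{or}\qquad V_G(B)\le B_0+\varepsilon\ \text{ for all }B.$$

*If $\beta$ is odd, then $|V_G(B)-B_0|\le\varepsilon$ for all $B$.*

Thus, replacing $|x|$ by $|x|^{0.99}$ in confirmation bias allows a society in which nobody is powerful to adopt, up to $\varepsilon$, whatever one fixed member believes. The two theorems combine into a characterization.

**Corollary 1 (Dichotomy).** *Let $\beta$ be a bias that is non-decreasing near $0$, and let $\tau\in(0,1)$. The following are equivalent.*

1. *$\beta$ is regular.*
2. *Eq. 2 holds on $\mathcal G_\tau$ for some constant $C$.*
3. *There is $\varepsilon>0$ such that, on every graph in $\mathcal G_\tau$, if an agent of power at most $\varepsilon$ starts at one end of $[0,1]$ and all others start at the other end, then the consensus is more than $\varepsilon$ away from that agent's initial opinion.*

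Indeed, Th. 1 gives $1\Rightarrow2$, the observation on minorities above gives $2\Rightarrow3$, and Th. 2 gives $3\Rightarrow1$.

### 3.3 Proof Outline of Th. 2

An irregular bias has small scales $\sigma$ at which one step of length $k\sigma$ and $k$ opposite steps of length $\sigma$ produce different total reactions. We can take $k\le3$, and the relative difference is much larger than $\sigma$ (Lem. A.2).

We then chain about $\varepsilon/\sigma$ directed cycles, each made of one long step and $k$ short ones. Each cycle can support slightly more weight than the previous one, and these gains multiply to an arbitrarily large factor. The chain acts as a *lever*: its far end holds up a unit load while agent $0$ feels almost no pull (Lem. A.3).

Finally, we attach almost all the social power to the far end. A barrier argument shows that the lever lifts everyone before agent $0$ has moved appreciably.

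### 3.4 Wisdom of Crowds under Biases

The error in Th. 1 need not vanish as the society grows. To study exact learning, we compare the consensus values of two arbitrary states. Let $J\subseteq[0,1]$ be a closed interval of length $\Delta>0$, and consider two alternative hypotheses.

- **(H1)** On $[-\Delta,\Delta]$, the bias is continuously differentiable, $0<\beta'\le1$, and $\beta'(x)=\beta'(0)+O(|x|)$.
- **(H2)** $\beta=\mathtt{conf}$ and $\tau>\Delta/(1+\delta)$.

Confirmation bias satisfies (H1) whenever $\Delta\le1/2$. Hypothesis (H2) reaches the range where $\mathtt{conf}$ is decreasing, and it allows $J=[0,1]$ when $\tau>1/(1+\delta)$.

**Theorem 3 (Stability).** *Assume (H1) or (H2). There are $C$ and $q\ge2$, depending only on $\beta,\tau,J$, such that for all $G\in\mathcal G_\tau$ and $B,B'\in J^A$,*

$$|V_G(B)-V_G(B')|^q\le C\sum_i\pi_i|B_i-B_i'|^q .$$

So agents of little total power can barely change the outcome, even in a divided society.

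A *signal* on $J$ is a non-degenerate distribution on $J$ that is symmetric about some value $\theta$, the truth. A sequence of graphs $G_n$ is *wise* for this signal if $V_{G_n}(B)\to\theta$ in probability when the initial opinions are drawn from it independently.

**Theorem 4 (Wisdom).** *Let $\beta$ be odd, assume (H1) or (H2), and fix a signal on $J$. With the constants of Th. 3, every $G\in\mathcal G_\tau$ satisfies*

$$\mathbb E\,|V_G(B)-\theta|^q\le 2C\sqrt{\max_i\pi_i}.$$

*Hence a sequence in $\mathcal G_\tau$ is wise if its largest social power tends to $0$. Under (H1), this condition is also necessary.*

For biases that do not oscillate near zero, regularity is again the exact dividing line.

**Corollary 2.** *Fix $\tau\in(0,1)$. Let $\beta$ be an odd bias that is continuously differentiable near $0$ and convex or concave on some interval $[0,r]$.*

1. *If $\beta$ is regular, then for every signal on a sufficiently short interval, a sequence in $\mathcal G_\tau$ is wise iff its largest social power tends to $0$.*
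2. *Otherwise, there is a sequence in $\mathcal G_\tau$ whose largest social power tends to $0$ and which is not wise for any signal.*

## 4 Concluding Remarks and Related Work

Among common biases in $\mathbf R$ that are non-decreasing near zero, we characterized those for which social power controls the consensus throughout $\mathcal G_\tau$. Th. 2 is a worst-case statement, and its graphs have very unequal weights. We do not know whether its monotonicity assumption can be removed, or whether Th. 3 holds for $\mathtt{conf}$ on all of $[0,1]$ for every $\tau$.

The consensus theorem of [1] has been extended to more general biases [11], and related results cover changing influence [12]. These works concern whether consensus is reached. For confirmation bias, [2] identifies the consensus value on regular symmetric circulations. Th. 1 and Prop. 1 bound it on all graphs in $\mathcal G_\tau$.

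The closest work on wisdom is by Cerreia-Vioglio, Corrao and Lanzani [4], who study monotone, translation-invariant updates. The strategy of combining oddness, symmetric signals and a concentration inequality appears there. Their sufficient conditions bound the influence of agents in the nonlinear system, or trade connectivity against nonlinearity. For our class of updates, Th. 4 needs only the original linear condition of [6], with no rate and no quantitative connectivity, and under (H2) it covers updates that are not monotone. Th. 2 shows that the linear condition does not suffice for monotone updates in general.

Several techniques are adapted from other fields. Absorbing a quadratic error by an exponential change of variable is standard for quadratic backward stochastic differential equations [9]. The proof of Th. 3 is a discrete relative of the reverse Hölder inequality for BMO martingales [8], and its position-dependent weight resembles the one used for harmonic maps in [7].

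## A Appendix

**Remark A.1 (Notation).** Put $h=1-\tau$. For $G\in\mathcal G_\tau$, write $W=(1-h)\mathrm{Id}+h\widetilde W$. Then $\widetilde W$ is row-stochastic, $\pi\widetilde W=\pi$, and

$$\mu(B)_i=\sum_j\tilde w_{ij}\big(B_i+h\beta(B_j-B_i)\big).\tag{3}$$

We also put $\mathcal E_i(B)=\sum_j\tilde w_{ij}(B_j-B_i)^2$.

### A.1 Regular Biases

**Lemma A.1 (Exponential Gap).** *Let $\kappa\in(0,1]$ and $K>0$. There are $M,\alpha>0$, depending only on $h,\kappa,K$, such that*

$$e^{Mhy}+\alpha d^2\le 1-h\gamma+h\gamma e^{Md}$$

*whenever $0<|d|\le1$, both $\gamma$ and $y/d$ lie in $[\kappa,1]$, and $|y-\gamma d|\le Kd^2$. The inequality also holds for $d=y=0$.*

*Proof.* The last claim is trivial. Let $\lambda=h\gamma\in[h\kappa,h]$ and $\psi(s)=\log(1-\lambda+\lambda e^s)$. The function $\psi(s)-\lambda s$ is convex, and it vanishes at $0$ together with its derivative. On $[-1,1]$ its second derivative is at least some $2a>0$, uniformly in $\lambda$. Hence

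$$\psi(s)-\lambda s\ge a\min(s^2,|s|)\quad\text{for all }s\in\mathbb R.$$

Let $d_0=a/(2K)$ and $M\ge\max(1,1/d_0)$. We bound $Q=\psi(Md)-Mhy$ from below.

- If $|d|\le d_0$, then $MKd^2\le\frac a2\min(M^2d^2,M|d|)$. Since $Mhy\le\lambda Md+MKd^2$, we get $Q\ge\frac a2\min(M^2d^2,M|d|)\ge\frac a2d^2$.
- If $d>d_0$, then $\psi(Md)\ge Md+\log(h\kappa)$, so $Q\ge M(1-h)d_0+\log(h\kappa)$.
- If $d<-d_0$, then $\psi(Md)\ge\log(1-h)$, so $Q\ge Mh\kappa d_0+\log(1-h)$.

For large $M$ we have $Q\ge ad^2/2$ in all three cases. Then $e^{\psi(Md)}\ge e^{Mhy}(1+ad^2/2)$, and we take $\alpha=ae^{-M}/2$. ∎

**Proof of Theorem 1.** By regularity, $\beta(x)/x$ extends continuously to $[-1,1]$ with value $c$ at $0$. Its values therefore lie in $[\kappa,1]$ for some $\kappa>0$. Apply Jensen's inequality to Eq. 3, and then Lem. A.1 with $\gamma=c$, $d=B_j-B_i$ and $y=\beta(d)$. Since $e^{MB_i}\ge1$,

$$e^{M\mu(B)_i}+\alpha\mathcal E_i(B)\le(1-hc)e^{MB_i}+hc\sum_j\tilde w_{ij}e^{MB_j}.$$

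Average with weights $\pi_i$, use $\pi\widetilde W=\pi$, and iterate. This gives

$$e^{MV_G(B)}+\alpha\sum_{t\ge0}\sum_i\pi_i\mathcal E_i(\mu^t(B))\le\sum_i\pi_ie^{MB_i}\le e^M.\tag{4}$$

By Taylor's formula,

$$e^{M(V_G(B)-\pi\cdot B)}\le\sum_i\pi_ie^{M(B_i-\pi\cdot B)}\le1+\tfrac12M^2e^M\operatorname{Var}_\pi(B).$$

Hence $V_G(B)-\pi\cdot B\le\frac12Me^M\operatorname{Var}_\pi(B)$. The mirror bias is regular with the same constants, which gives the lower bound. ∎

**Proof of Proposition 1.** By reflection it suffices to prove the left inequality. The function $\Phi(x)=(x+\delta)^{-p}$ is convex and decreasing. As above, $\sum_i\pi_i\Phi(B_i)$ is non-increasing, and the claim follows, once we show that

$$\Phi(x+h\beta(d))\le(1-h)\Phi(x)+h\Phi(x+d)\qquad\text{for }x,x+d\in[0,1].$$

For $d\le0$ this follows from $\beta(d)\ge d$ and convexity. For $d>0$, put $u=x+\delta$ and $s=u/(u+d)$. Since $u+d\le1+\delta$, we have $\beta(d)\ge ds=u(1-s)$. So it is enough that

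$$\Gamma(s)=p\log(1+h-hs)+\log(1-h+hs^p)\ge0\quad\text{on }(0,1].$$

We have $\Gamma(1)=0$, and $\Gamma'(s)$ has the sign of $(1+h)s^{p-1}-2hs^p-(1-h)$. This is non-positive by the weighted AM–GM inequality, because $p=(1+h)/(1-h)$ satisfies $2hp/(1+h)=p-1$. ∎

### A.2 Irregular Biases

Write $g(x)=\beta(x)/x$ for $x\ne0$. The corresponding function for $\beta^*$ is $g(-x)$.

**Lemma A.2 (Unbalanced Scales).** *Suppose $\beta$ is not regular. After replacing $\beta$ by $\beta^*$ if necessary, there is $k\in\{1,2,3\}$ such that one of the following holds.*

- *(a) For every $\Lambda>0$ there are arbitrarily small $\sigma>0$ with $g(\sigma)>e^{\Lambda\sigma}g(-k\sigma)$.*
- *(b) For every $\Lambda>0$ there are arbitrarily small $\sigma>0$ with $g(k\sigma)>e^{\Lambda\sigma}g(-\sigma)$. Moreover, $g(-x)\le2g(x)$ for all small $x>0$.*

*Proof.* Let $\ell=\log g$. Suppose that $\ell(k\sigma)-\ell(-\sigma)=O(\sigma)$ as $\sigma\downarrow0$ for each $k\in\{1,2,3\}$. Then $\ell(2\sigma)-\ell(\sigma)$ and $\ell(3\sigma)-\ell(\sigma)$ are $O(\sigma)$.

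By the first of these two estimates, $\ell_0(x)=\lim_n\ell(2^{-n}x)$ exists locally uniformly on $(0,\infty)$, and $\ell(x)=\ell_0(x)+O(x)$ as $x\downarrow0$. The function $\ell_0$ is continuous and satisfies $\ell_0(2x)=\ell_0(3x)=\ell_0(x)$. The numbers $2^m3^n$ with $m,n\in\mathbb Z$ are dense in $(0,\infty)$, so $\ell_0$ is constant. Using the case $k=1$ for negative arguments, we get $g(x)=e^{\ell_0}+O(|x|)$. Then $\beta$ is regular, a contradiction.

Take the least $k$ for which $(\ell(k\sigma)-\ell(-\sigma))/\sigma$ is unbounded as $\sigma\downarrow0$. If it is unbounded below, $\beta^*$ satisfies (a). If it is unbounded above and $k=1$, then $\beta$ satisfies (a). If it is unbounded above and $k>1$, minimality gives $g(-x)/g(x)\to1$, and $\beta$ satisfies (b). ∎

A *circulation* is a family of flows $f_{ij}\ge0$ on arcs $i\to j$, $i\ne j$, with $\sum_jf_{ij}=\sum_jf_{ji}$ for every $i$. An arc $i\to j$ means that $i$ listens to $j$. The *pull* on $i$ in state $x$ is $F_i(x)=\sum_jf_{ij}\beta(x_j-x_i)$.

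**Lemma A.3 (Lever).** *Let $\beta$ be non-decreasing on $[-r,r]$, $0<r\le1$, and satisfy (a) or (b). For all $\varepsilon,\eta>0$ there are $\sigma>0$, $\gamma\in(0,1]$, an integer $L\ge2$ with $L\sigma\le\varepsilon$, and a strongly connected circulation on $\{0,\dots,L\}$ with the following property. If $x\in[0,1]^{L+1}$ and $i$ minimizes $x_i+i\sigma$, then*

$$F_i(x)\ge\begin{cases}-\eta& \text{if } i=0,\\ \gamma& \text{if } 0<i<L,\\ 2& \text{if } i=L.\end{cases}$$

*Proof.* Choose $\Lambda>0$ with $162e^{-\Lambda\varepsilon/6}\le\eta$. Take $\sigma$ as in (a) or (b), and put $\rho=e^{\Lambda\sigma/k}$ and $L=\lfloor\varepsilon/\sigma\rfloor$. We take $\sigma$ so small that

$$\rho^k\le2,\quad L\ge2k,\quad (L-k)\sigma\ge\varepsilon/2,\quad k\sigma\le r,\quad \beta(k\sigma)\le\min_{[r,1]}\beta,$$

and, in case (b), that $g(-x)\le2g(x)$ on $(0,k\sigma]$. In particular, $\beta(d')\ge\beta(d)$ whenever $|d|\le k\sigma$ and $d\le d'\le1$.

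For each $s=0,\dots,L-k$, send flow $\rho^s$ around the cycle

$$s\to s+k\to s+k-1\to\dots\to s$$

in case (a), and around the reversed cycle in case (b). For each $0<i<k$, also send flow $13$ around $0\to i\to0$. The sum of these flows is a strongly connected circulation, and all its arcs satisfy $|i-j|\le k$.

If $i$ minimizes $x_i+i\sigma$, then $x_j-x_i\ge(i-j)\sigma$ for all $j$. Hence

$$F_i(x)\ge P_i:=\sum_jf_{ij}\,\beta((i-j)\sigma).$$

*Case (a).* Put $b=\beta(\sigma)$. The hypothesis reads $kb>\rho^k|\beta(-k\sigma)|$.

- For $k\le i\le L-k$, we have $P_i\ge k\rho^{i-k}b-\rho^i|\beta(-k\sigma)|>0$.
- For $i>L-k$, the only arc out of $i$ is $i\to i-1$, so $P_i>0$.
- For $0<i<k$, we have $P_i\ge13b-\rho^k|\beta(-k\sigma)|>0$.

*Case (b).* Put $b=\beta(k\sigma)$. The hypothesis reads $b>k\rho^k|\beta(-\sigma)|$.

- For $k\le i\le L$, we have $P_i\ge\rho^{i-k}b-k\rho^i|\beta(-\sigma)|>0$.
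- For $0<i<k$, we have $P_i\ge13\beta(\sigma)-k\rho^k|\beta(-\sigma)|\ge13\beta(\sigma)-12\beta(\sigma)>0$.

In both cases $P_L=\rho^{L-k}b$ and $|\beta(-k\sigma)|\le3b$. The flow out of $0$ is at most $27$, so $P_0\ge-81b$.

Now multiply all flows by $2/(\rho^{L-k}b)$. Then $P_L=2$ and

$$P_0\ge-162\rho^{k-L}\ge-162e^{-\Lambda\varepsilon/6}\ge-\eta.$$

Take $\gamma=\min(1,P_1,\dots,P_{L-1})$. ∎

**Proof of Theorem 2.** By Lem. A.2 and reflection, we may assume that $\beta$ satisfies (a) or (b). We prove the first alternative with error $5\varepsilon$, which suffices since $\varepsilon$ is arbitrary.

*The graph.* Put $T=2/\min_{[\varepsilon,1]}\beta$ and take the lever of Lem. A.3 with $\eta=\varepsilon^2/(2T)$. Add $N\ge1/\varepsilon$ *followers*, each joined to agent $L$ by flow $1/N$ in both directions. Assign masses $m_0=\varepsilon$, $m_1=\dots=m_L=m$, and $1/N$ to each follower. Here $m\in(0,\varepsilon]$ is so small that $t_1=2m/\gamma$ satisfies

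$$t_1\sum_jf_{0j}<\varepsilon^2.\tag{5}$$

For $\zeta>0$, put $w_{ij}=\zeta f_{ij}/m_i$ for $j\ne i$, and complete each row with a self-loop. For small $\zeta$ this defines a graph $G\in\mathcal G_\tau$. Since $f$ is a circulation, $\pi$ is proportional to the masses. The total mass exceeds $1$, so every $\pi_i\le\varepsilon$. The update is the Euler scheme, with step $\zeta$, of

$$m_i\dot x_i=\sum_jf_{ij}\,\beta(x_j-x_i).\tag{6}$$

*The barrier.* Let $x(t)$ be any solution of Eq. 6 in $[0,1]^A$, and put $u=x_0(0)$. By Eq. 5, $x_0>u-\varepsilon$ on $[0,t_1]$. The followers change the pull on $L$ by at most $1$. So whenever $i$ minimizes $x_i+i\sigma$ over $\{0,\dots,L\}$,

$$\dot x_i\ge\gamma/m\ \text{ if }i\ge1,\qquad \dot x_i\ge-\varepsilon/(2T)\ \text{ if }i=0.\tag{7}$$

Let $v$ be the piecewise linear function with values $u-\varepsilon-1$, $u-\varepsilon$ and $u-2\varepsilon$ at times $0$, $t_1$ and $t_1+T$. Its two slopes are $\gamma/(2m)$ and $-\varepsilon/T$. We claim that $\min_{0\le i\le L}(x_i+i\sigma)>v$ on $[0,t_1+T]$.

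This holds at time $0$. At a first time $t$ of equality, a minimizer $i$ would have $\dot x_i(t)$ at most the left slope of $v$. Eq. 7 excludes this unless $i=0$ and $t\le t_1$. In that remaining case $x_0(t)>u-\varepsilon\ge v(t)$, so there is no equality. The claim follows.

Thus agents $0,\dots,L$ stay above $u-3\varepsilon$ on $[t_1,t_1+T]$. During this interval, a follower with opinion $y\le u-4\varepsilon$ has $\dot y=\beta(x_L-y)\ge2/T$. Such a follower passes $u-4\varepsilon$ before time $t_1+T$ and cannot return. Hence every solution satisfies

$$\min x(t_1+T)\ge x_0(0)-4\varepsilon.\tag{8}$$

*Discrete time.* We claim that for all small $\zeta$, every $B$ satisfies $\min\mu^n(B)\ge B_0-5\varepsilon$ at $n=\lceil(t_1+T)/\zeta\rceil$. Otherwise, take counterexamples with $\zeta\to0$. Their Euler polygons stay in $[0,1]^A$ and are uniformly Lipschitz. By the Arzelà–Ascoli theorem and the continuity of $\beta$, a subsequence converges locally uniformly to a solution of Eq. 6. That solution violates Eq. 8.

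Since the minimum opinion never decreases, $V_G(B)\ge B_0-5\varepsilon$. If $\beta$ is odd, applying this to $1-B$ gives $V_G(B)\le B_0+5\varepsilon$ on the same graph. ∎

### A.3 Stability and Wisdom

Under either (H1) or (H2), $\beta$ is continuously differentiable on $[-\Delta,\Delta]$, with $\beta'\le1$ and $\beta'(d)=c+O(|d|)$, where $c=\beta'(0)\in(0,1]$. All constants below depend only on $\beta,\tau,J$.

**Lemma A.4 (Weight Function).** *Assume (H1) or (H2). There are $\alpha>0$ and a smooth concave function $\phi:J\to(0,\infty)$ such that, for $x,x+d\in J$,*

$$(1-h\beta'(d))\phi(x)+h|\beta'(d)|\phi(x+d)+\alpha d^2\le\phi(x+h\beta(d)).$$

*Proof.* Under (H1), both $\beta'(d)$ and $\beta(d)/d$ lie in some interval $[\kappa,1]$ with $\kappa>0$, and $\beta(d)-\beta'(d)d=O(d^2)$. Apply Lem. A.1 with $\gamma=\beta'(d)$ and $y=\beta(d)$, and take $\phi(x)=2e^M-e^{Mx}$.

Under (H2), rescale opinions by $1/(1+\delta)$ and translate them. We may then assume that $\beta(d)=d(1-|d|)$ and $J=[a,1-a]$, where $2a=1-\Delta/(1+\delta)>h$. Take $\phi(x)=x(1-x)$. By symmetry assume $d\ge0$, and put $y=x+d$. Expanding gives

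$$\phi(x+h\beta(d))-(1-h\beta'(d))\phi(x)-h|\beta'(d)|\phi(y)=h(1-y)S-h^2\beta(d)^2,$$

where $S=y-2xd-|1-2d|\,y$. If $d\le1/2$, then $S=2d^2$. If $d>1/2$, then $x\le1-d$ gives

$$S=2\big(d(1-d)-x(2d-1)\big)\ge2(1-d)^2.$$

In both cases $S\ge2\beta(d)^2$. Since $1-y\ge a$, the difference above is at least $h(2a-h)\beta(d)^2$. Finally, $\beta(d)\ge2ad$. ∎

**Remark A.2 (The Jacobian as an Expectation).** Fix $B\in J^A$ and $i\in A$, and put $d_j=B_j-B_i$. Draw $j$ with probability $\tilde w_{ij}$, and then set

$$(X,Y)=\begin{cases}\big(j,\ \beta'(d_j)/c\big)&\text{with probability }hc,\\[2pt] \big(i,\ (1-h\beta'(d_j))/(1-hc)\big)&\text{with probability }1-hc.\end{cases}$$

Write $\mathbb E_i$ for the expectation. Then $\mathbb E_iY=1$ and $|Y-1|=O(|d_j|)$. By Eq. 3 and $\pi\widetilde W=\pi$, the Jacobian $\mu'(B)$ and any $z\in\mathbb R^A$ satisfy

$$(\mu'(B)z)_i=\mathbb E_i[Yz_X],\qquad \sum_i\pi_i\,\mathbb E_i[z_X]=\sum_i\pi_iz_i.\tag{9}$$

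**Proof of Theorem 3.** Put $U=|Y|\,\phi(B_X)/\phi(\mu(B)_i)$. By Lem. A.4, the concavity of $\phi$ and Eq. 3,

$$\mathbb E_iU\le1-\alpha_1\mathcal E_i(B),\qquad\text{where }\alpha_1=\alpha/\max_J\phi.$$

Since $\phi$ is Lipschitz and bounded away from zero, $|U-1|=O(|d_j|+|\mu(B)_i-B_i|)$. Also $|\mu(B)_i-B_i|^2\le\mathcal E_i(B)$. Hence $\mathbb E_i(U-1)^2\le C_1\mathcal E_i(B)$ for a constant $C_1$.

Choose $s\in(1,2]$ with $(s-1)C_1\le\alpha_1$. By the weighted AM–GM inequality,

$$U^s\le(2-s)U+(s-1)U^2=1+s(U-1)+(s-1)(U-1)^2,$$

so $\mathbb E_iU^s\le1$. Let $q=s/(s-1)$. Hölder's inequality and Eq. 9 give

$$\left(\frac{|(\mu'(B)z)_i|}{\phi(\mu(B)_i)}\right)^q\le\left(\mathbb E_i\Big[U\,\frac{|z_X|}{\phi(B_X)}\Big]\right)^q\le\mathbb E_i\left[\Big(\frac{|z_X|}{\phi(B_X)}\Big)^q\right].$$

Averaging over $i$ with Eq. 9, we see that $\sum_i\pi_i(|z_i|/\phi(B_i))^q$ does not increase when $(B,z)$ is replaced by $(\mu(B),\mu'(B)z)$.

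The set $J^A$ is invariant under $\mu$. By the chain rule, the Jacobian of every iterate $\mu^t$ therefore has norm at most $\max\phi/\min\phi$ on $\ell^q(\pi)$. Integrating along the segment from $B$ to $B'$ yields

$$\sum_i\pi_i|\mu^t(B)_i-\mu^t(B')_i|^q\le\Big(\frac{\max\phi}{\min\phi}\Big)^q\sum_i\pi_i|B_i-B'_i|^q .$$

Let $t\to\infty$. ∎

**Proof of Theorem 4.** *The bound.* The reflection $B\mapsto2\theta-B$ preserves the law of $B$ and commutes with $\mu$. So $V_G(B)$ is symmetric about $\theta$, and the set $\Omega=\{B\in J^A:V_G(B)\le\theta\}$ has probability at least $1/2$. Let

$$Z(B)=\inf_{B'\in\Omega}\sum_i\pi_i|B_i-B_i'|.$$

The Efron–Stein inequality [3] states that $\operatorname{Var}Z\le\frac12\sum_i\mathbb E(Z-Z^{(i)})^2$, where $Z^{(i)}$ is obtained by resampling $B_i$ independently. Since $|Z-Z^{(i)}|\le\pi_i$, we get $\operatorname{Var}Z\le\frac12\max_i\pi_i$.

On the other hand, $Z=0$ on $\Omega$, so $\operatorname{Var}Z\ge\frac12(\mathbb EZ)^2$. Thus $\mathbb EZ\le\sqrt{\max_i\pi_i}$. Th. 3 gives $(V_G(B)-\theta)_+^q\le CZ(B)$, and the bound follows by symmetry.

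*Necessity under (H1).* Now $Y$ is bounded below by a positive constant, and $\mu'(B)$ is a stochastic matrix. From $\log Y\ge(Y-1)-(Y-1)^2/Y$ we obtain $\mathbb E_i\log Y\ge-C_2\mathcal E_i(B)$. For a positive vector $z$, Jensen's inequality and Eq. 9 give

$$\sum_i\pi_i\log(\mu'(B)z)_i\ge\sum_i\pi_i\log z_i-C_2\sum_i\pi_i\mathcal E_i(B).$$

Since (H1) implies regularity, Eq. 4 bounds the sum of these losses along any trajectory by a constant $C_3\ge0$.

Let $\nu$ be the gradient of $B\mapsto\pi\cdot\mu^t(B)$, which is a probability vector. Iterating the last inequality and using Jensen's inequality once more,

$$\log(\nu\cdot z)\ge\sum_i\pi_i\log z_i-C_3.$$

Fix an agent $k$, and put $H=(2e^{C_3})^{1/\pi_k}$. Take $z_k=H$ and $z_i=1$ for $i\neq k$. Then $1+H\nu_k\ge\nu\cdot z\ge2$, so $\nu_k\ge1/H$ for all $t$ and all $B\in J^A$.

Consequently, raising $B_k$ by $d$ within $J$ raises $V_G$ by at least $d/H$. Conditioning on the other opinions gives

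$$\mathbb E(V_G(B)-\theta)^2\ge\operatorname{Var}(B_k)/H^2.$$

If the largest social power does not tend to $0$, we can choose $k$ so that the right-hand side stays bounded away from $0$ along a subsequence. Since $V_G$ is bounded, the sequence is not wise. ∎

**Proof of Corollary 2.** Suppose $\beta$ is regular. For small $x>0$, convexity or concavity places $\beta'(x)$ between $\beta(x)/x$ and $(\beta(2x)-\beta(x))/x$. Both equal $c+O(x)$. If $\beta$ is concave on $[0,r]$, then $\beta'\le c\le1$ near $0$. If it is convex, then $c\le\beta(r)/r<1$, so again $\beta'\le1$ near $0$. Thus (H1) holds for small $\Delta$, and Th. 4 applies.

Suppose $\beta$ is not regular. It is positive and convex or concave on $(0,r]$, and it is odd, so it is non-decreasing near $0$. Th. 2 gives graphs $G_n$ with $\max_i\pi_i\le1/n$ and $|V_{G_n}(B)-B_0|\le1/n$ for all $B$. The consensus value then converges in distribution to the signal itself, which is non-degenerate. ∎
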